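# On a Short Proof of the Sublinear Rate of Alternating Minimization, with an Application to Iteratively Reweighted Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beck proved that two-block alternating minimization, applied to a composite convex problem, converges at the rate $O(1/k)$ with a constant governed by the smaller block Lipschitz constant. We derive this theorem from one chain of Jensen inequalities and one telescoping sum. The argument uses no proximal operator, optimality condition, descent lemma or lemma on quadratic recurrences. It also gives a smaller constant and removes the term containing the initial optimality gap. For iteratively reweighted least squares, the same sum shows that Beck's asymptotic estimate holds from the first iteration.

## 1 Introduction and Problem Formulation

Our subject is the two-block problem

$$\min_{\mathbf y\in\mathbb R^{n_1},\,\mathbf z\in\mathbb R^{n_2}}\{H(\mathbf y,\mathbf z)\equiv f(\mathbf y,\mathbf z)+g_1(\mathbf y)+g_2(\mathbf z)\}.\tag{1.1}$$

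Write $\mathbf x=(\mathbf y,\mathbf z)$ and $D_i=\operatorname{dom}g_i$. Let $\nabla_1f,\nabla_2f$ be the partial gradients and $\|\cdot\|$ the Euclidean norm. The hypotheses are those of Beck [1], except that $g_1$ and $g_2$ need not be subdifferentiable.

**[A]** Each $g_i:\mathbb R^{n_i}\to(-\infty,\infty]$ is proper, closed and convex.

**[B]** On $D_1\times D_2$, the function $f$ is convex and continuously differentiable.

**[C]** There is $L_1\in(0,\infty)$ such that $\nabla_1f(\cdot,\mathbf z)$ is $L_1$-Lipschitz on $D_1$ for every $\mathbf z\in D_2$.

**[D]** There is $L_2\in(0,\infty]$ such that $\nabla_2f(\mathbf y,\cdot)$ is $L_2$-Lipschitz on $D_2$ for every $\mathbf y\in D_1$. The value $L_2=\infty$ imposes no condition.

**[E]** Problem (1.1) attains its minimum $H^*$ on a nonempty set $X^*$. The functions $H(\cdot,\mathbf z)$ and $H(\mathbf y,\cdot)$ attain their minima for all $\mathbf z\in D_2$ and $\mathbf y\in D_1$.

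> **The Alternating Minimization (AM) Method**
>
> **Initialization:** Choose $\mathbf y_0\in D_1$ and $\mathbf z_0\in\operatorname{argmin}H(\mathbf y_0,\cdot)$.
>
> **General step ($k=0,1,\dots$):** Choose
> $$\mathbf y_{k+1}\in\operatorname{argmin}H(\cdot,\mathbf z_k),\qquad \mathbf z_{k+1}\in\operatorname{argmin}H(\mathbf y_{k+1},\cdot).$$

Put $\mathbf x_k=(\mathbf y_k,\mathbf z_k)$ and $\mathbf x_{k+\frac12}=(\mathbf y_{k+1},\mathbf z_k)$. By construction, the gaps $\Delta_j=H(\mathbf x_j)-H^*$, $j=0,\frac12,1,\dots$, are nonincreasing. As in [1], we take the level set $\{H\le H(\mathbf x_0)\}$ to be compact and define

$$R=\max\{\|\mathbf x-\mathbf x^*\|:\ H(\mathbf x)\le H(\mathbf x_0),\ \mathbf x^*\in X^*\},\qquad L=\min\{L_1,L_2\}.\tag{1.2}$$

Thus every $\mathbf x_j$ lies within distance $R$ of every optimal solution. The main result of [1] (Theorems 3.2 and 3.3 there) consists of the estimates

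$$\Delta_n\le\frac{3\max\{\Delta_0,LR^2\}}{n}\quad(n\ge1),\qquad
\Delta_n\le\max\left\{\frac{\Delta_0}{2^{(n-1)/2}},\frac{8LR^2}{n-1}\right\}\quad(n\ge2),\tag{1.3}$$

together with the iteration count implied by the second one.

The smooth unconstrained case is due to Beck and Tetruashvili [3]. The proof of (1.3) in [1] (see also [2, Chapter 14]) compares AM with a proximal gradient step. It bounds both the decrease and the gap in terms of the gradient mapping, and then solves a quadratic recurrence.

The simplest earlier proof we know at this level of generality is that of Both [4, Section 6], which avoids proximal mappings and works in Banach spaces. It combines the optimality conditions of the subproblems with gradient inequalities to obtain a one-step estimate of the form (3.2) below, with twice the error term [4, (5.6)]. It then separates a linear phase from a sublinear phase and treats the latter with a lemma on sequences.

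Mairal [8] obtained the bound $2L_1R^2/(n+2)$ by viewing AM as a surrogate method. That analysis additionally assumes that $f$ is strongly convex in $\mathbf z$ and that $\nabla_1f$ is Lipschitz in $\mathbf z$, in order to differentiate the partially minimized function. Hong, Wang, Razaviyayn and Luo [6] derive $O(1/k)$ rates in a related framework, including for iteratively reweighted least squares (IRLS).

We prove that $\Delta_n\le 2LR^2/(n+1)$, which implies both estimates in (1.3). Two devices are borrowed. Comparing with a point on the segment from the iterate to a solution is Nesterov's technique [9], also used in [4, 8]. The weight $2/(k+2)$ comes from the standard analysis of the conditional gradient method, see [7]. Our contribution is Lemma 2.1 and its proof by function values, which replace the first-order part of the earlier arguments.

Section 2 proves the lemma and Section 3 deduces the theorem. Neither proof relies on a cited result. Section 4 treats IRLS.

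## 2 Mathematical Preliminaries

The only preparation needed is the following fact: a block $\mathbf z$ that is optimal for $\mathbf y$ is optimal for any other $\mathbf u$ up to a quadratic error.

**Lemma 2.1 (reusing a partial minimizer).** *If $\mathbf y\in D_1$ and $\mathbf z$ minimizes $H(\mathbf y,\cdot)$, then*

$$H(\mathbf u,\mathbf z)\le H(\mathbf u,\mathbf v)+\frac{L_1}{2}\|\mathbf u-\mathbf y\|^2\qquad\text{for all }(\mathbf u,\mathbf v)\in D_1\times D_2.\tag{2.1}$$

*Proof.* On $D_1\times D_2$ define

$$F(\mathbf a,\mathbf b)=f(\mathbf a,\mathbf b)+g_2(\mathbf b),\qquad \Phi(\mathbf a,\mathbf b)=F(\mathbf a,\mathbf b)-\frac{L_1}{2}\|\mathbf a-\mathbf y\|^2 .$$

The function $F$ is jointly convex. Each $\Phi(\cdot,\mathbf b)$ is concave, because [C] and the Cauchy–Schwarz inequality give $\langle\nabla_1\Phi(\mathbf a,\mathbf b)-\nabla_1\Phi(\mathbf a',\mathbf b),\mathbf a-\mathbf a'\rangle\le0$. Also $\Phi\le F$, with equality when $\mathbf a=\mathbf y$. Hence, for $\theta\in(0,1)$ and $(\mathbf y^\theta,\mathbf z^\theta)=(1-\theta)(\mathbf y,\mathbf z)+\theta(\mathbf u,\mathbf v)$,

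$$(1-\theta)F(\mathbf y,\mathbf z^\theta)+\theta\,\Phi(\mathbf u,\mathbf z^\theta)\le\Phi(\mathbf y^\theta,\mathbf z^\theta)\le F(\mathbf y^\theta,\mathbf z^\theta)\le(1-\theta)F(\mathbf y,\mathbf z)+\theta F(\mathbf u,\mathbf v).$$

The choice of $\mathbf z$ gives $F(\mathbf y,\mathbf z)\le F(\mathbf y,\mathbf z^\theta)$, so $\Phi(\mathbf u,\mathbf z^\theta)\le F(\mathbf u,\mathbf v)$. Since $\Phi(\mathbf u,\cdot)$ is lower semicontinuous, letting $\theta\downarrow0$ gives $\Phi(\mathbf u,\mathbf z)\le F(\mathbf u,\mathbf v)$. Adding $g_1(\mathbf u)+\frac{L_1}{2}\|\mathbf u-\mathbf y\|^2$ to both sides yields (2.1). □

**Remark 2.1.** The proof never differentiates in the second block. It needs only that $F$ is convex, that it is lower semicontinuous in the second block, and that each $F(\cdot,\mathbf b)-\frac{L_1}{2}\|\cdot\|^2$ is concave. The last property is called semiconcavity, and playing it against convexity is a classical idea in regularity theory [5].

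## 3 Convergence Analysis

**Theorem 3.1 (sublinear rate of AM).** *With $L$ and $R$ as in (1.2), the AM iterates satisfy*

$$H(\mathbf x_n)-H^*\le\frac{2LR^2}{n+1}\qquad\text{for all }n\ge1.\tag{3.1}$$

*Proof.* Fix $\mathbf x^*\in X^*$, an integer $k\ge0$ and $t\in[0,1]$. Let $(\mathbf u,\mathbf v)=(1-t)\mathbf x_k+t\mathbf x^*$, so that $\|\mathbf u-\mathbf y_k\|\le tR$. The choice of $\mathbf y_{k+1}$, Lemma 2.1 at $\mathbf x_k$, and the convexity of $H$ give, in this order,

$$\Delta_{k+\frac12}\le H(\mathbf u,\mathbf z_k)-H^*\le H(\mathbf u,\mathbf v)-H^*+\tfrac12L_1R^2t^2\le(1-t)\Delta_k+\tfrac12L_1R^2t^2.\tag{3.2}$$

At $\mathbf x_{k+\frac12}$ the first block is optimal for the second. So if $L_2<\infty$, exchanging the blocks gives $\Delta_{k+1}\le(1-t)\Delta_{k+\frac12}+\frac12L_2R^2t^2$. Since the gaps are nonincreasing, the half-step with the smaller constant yields

$$\Delta_{k+1}\le(1-t)\Delta_k+\tfrac12LR^2t^2.\tag{3.3}$$

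Take $t=2/(k+2)$ and multiply by $(k+1)(k+2)$ to get

$$(k+1)(k+2)\Delta_{k+1}\le k(k+1)\Delta_k+2LR^2 .$$

Summing over $k=0,\dots,n-1$ gives $n(n+1)\Delta_n\le2nLR^2$. □

**Corollary 3.1 (Beck's theorems).** *Both estimates in (1.3) hold. Moreover, for $\varepsilon>0$, the number of iterations needed to reach $\Delta_n\le\varepsilon$ is at most*

$$\max\left\{\frac{2}{\ln2}\ln\frac{\Delta_0}{\varepsilon},\ \frac{8LR^2}{\varepsilon}\right\}+2 .$$

*Proof.* We have $\frac2{n+1}\le\frac3n$ for $n\ge1$ and $\frac2{n+1}\le\frac8{n-1}$ for $n\ge2$, so (3.1) implies (1.3). It also gives $\Delta_n\le\varepsilon$ already for $n=\lfloor2LR^2/\varepsilon\rfloor+1$. □

## 4 Iteratively Reweighted Least Squares

### 4.1 The problem and the method

Let $X\subseteq\mathbb R^d$ be closed and convex, let $s:X\to\mathbb R$ be convex, and let $\eta>0$. Given matrices $\mathbf A_i$ and vectors $\mathbf b_i$, the smoothed sum-of-norms problem is

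$$S_\eta^*=\min_{\mathbf y\in X}\Big\{S_\eta(\mathbf y)\equiv s(\mathbf y)+\sum_{i=1}^m w_i(\mathbf y)\Big\},\qquad w_i(\mathbf y)=\sqrt{\|\mathbf A_i\mathbf y+\mathbf b_i\|^2+\eta^2}.$$

Write $\mathbf w=(w_1,\dots,w_m)$, and on $X\times[\eta/2,\infty)^m$ define

$$h_\eta(\mathbf y,\mathbf z)=s(\mathbf y)+\frac12\sum_{i=1}^m\left(\frac{w_i(\mathbf y)^2}{z_i}+z_i\right).$$

> **The IRLS Method**
>
> **Initialization:** Choose $\mathbf y_0\in X$.
>
> **General step ($k=0,1,\dots$):** Set $\mathbf z_k=\mathbf w(\mathbf y_k)$ and choose $\mathbf y_{k+1}\in\operatorname{argmin}_{\mathbf y\in X}h_\eta(\mathbf y,\mathbf z_k)$.

We assume that these minimizers exist and that $S_\eta$ has a minimizer $\mathbf y^*$. The identity

$$\frac12\left(\frac{v^2}{z}+z\right)=v+\frac{(v-z)^2}{2z}\qquad(z>0)\tag{4.1}$$

shows that $h_\eta(\mathbf y,\mathbf z)\ge S_\eta(\mathbf y)$, with equality at $\mathbf z=\mathbf w(\mathbf y)$. Hence IRLS is AM applied to $h_\eta$, as recalled in [1], and $\mathbf x^*=(\mathbf y^*,\mathbf w(\mathbf y^*))$ minimizes $h_\eta$. As in [1], let $R$ be the radius (1.2) of this two-block problem.

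### 4.2 Nonasymptotic rate of convergence

**Theorem 4.1 (sublinear rate of IRLS).** *Put $\lambda=\lambda_{\max}\big(\sum_i\mathbf A_i^T\mathbf A_i\big)$. The IRLS iterates satisfy*

$$S_\eta(\mathbf y_n)-S_\eta^*\le\frac{2\min\{1,\lambda\}R^2}{\eta\,(n+1)}\qquad\text{for all }n\ge1.$$

*Proof.* Fix $k\ge0$ and $t\in[0,1]$. Write $\mathbf z=\mathbf z_k$ and $(\mathbf u,\mathbf v)=(1-t)\mathbf x_k+t\mathbf x^*$. Each $w_i$ is the norm of the affine map $\mathbf y\mapsto(\mathbf A_i\mathbf y+\mathbf b_i,\eta)$. It is therefore convex, and $0<w_i(\mathbf u)\le v_i$. Using (4.1), the convexity of $s$ and $z_i\ge\eta$, we obtain

$$\begin{aligned}
S_\eta(\mathbf y_{k+1})\le h_\eta(\mathbf y_{k+1},\mathbf z)\le h_\eta(\mathbf u,\mathbf z)
&\le s(\mathbf u)+\sum_i v_i+\sum_i\frac{(v_i-z_i)^2}{2z_i}\\
&\le(1-t)S_\eta(\mathbf y_k)+tS_\eta^*+\frac{t^2}{2\eta}\|\mathbf w(\mathbf y_k)-\mathbf w(\mathbf y^*)\|^2 .
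\end{aligned}$$

The last squared norm is at most $\|\mathbf x_k-\mathbf x^*\|^2\le R^2$. By the triangle inequality it is also at most $\sum_i\|\mathbf A_i(\mathbf y_k-\mathbf y^*)\|^2\le\lambda R^2$. Thus the gaps $S_\eta(\mathbf y_k)-S_\eta^*$ satisfy (3.3) with $\min\{1,\lambda\}/\eta$ in place of $L$, and the summation following (3.3) finishes the proof. □

**Remark 4.1.** This bound implies both IRLS rates in [1]. It gives [1, Theorem 4.1] without the Lipschitz constant of $\nabla s$. It also strengthens [1, Theorem 4.2], where the estimate $48R^2/(\eta(n-K))$ is obtained only after an unspecified number $K$ of iterations.
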